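# Thompson Sampling on Typical High-Dimensional Instances: A Likelihood Ratio Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Combes showed that Thompson Sampling (TS) with a uniform prior has regret exponential in the dimension $d$ on certain combinatorial semi-bandit instances. We determine exactly how far this extends to other priors and to typical instances. Let the item means be i.i.d. with an arbitrary law $\nu$, and let TS use any atomless prior $\pi$ of full support. If $\pi$ dominates $\nu$ in the likelihood ratio order, TS learns on every combinatorial set, in a time that does not depend on $d$. In every other case, TS loses $\Omega(d)$ per round for $e^{\Omega(d)}$ rounds, with probability $1-e^{-\Omega(d)}$. A single sequence of combinatorial sets gives this lower bound for all priors, all laws and every fixed amount of forced exploration. In particular, TS can fail when the prior grossly overestimates the means, when it is arbitrarily close to the truth, and when all items are identical.

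## 1 Introduction

We study linear combinatorial semi-bandits with $d$ items and a known set of decisions $\mathcal X\subset\{0,1\}^d$. Item $i$ produces independent Bernoulli$(\theta_i)$ outcomes, where $\theta$ is unknown. In round $t$ the learner picks $x(t)\in\mathcal X$, sees one new outcome of each item in $x(t)$, and earns their sum. The gap of a decision and the regret are
$$\Delta_x=\max_{y\in\mathcal X}\theta^\top y-\theta^\top x,\qquad R(T,\theta)=\sum_{t=1}^T\mathbb E\,\Delta_{x(t)} .$$
We write $m$ for the largest size of a decision. TS draws a vector $V(t)$ from its posterior and plays the decision that maximizes $V(t)^\top x$.

Zhang and Combes [1] proved that TS can have exponential regret. Their linear example has two disjoint paths whose items are better than the uniform prior expects. Once one path has been tried, the other looks too poor to explore. One might therefore hope that the failure is confined to pessimistic priors or to rare instances, and [1] proposes the design of better priors as an open problem.

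We ask the corresponding average-case question. If the means are drawn independently from a law $\nu$, which priors $\pi$ avoid exponential regret on all combinatorial sets?

**Our contribution.** The answer is that $d\nu/d\pi$ must be non-increasing, with an atom at $0$ allowed.

(i) If this condition fails, TS has linear regret for exponentially many rounds, on all but an exponentially small fraction of instances and runs (Theorem 1). No regularity of $\nu$ is assumed.

(ii) The hard combinatorial set does not change over time and admits linear maximization in $O(d)$ operations. It does not depend on $\pi$, on $\nu$, or on the amount of forced exploration.

(iii) If the condition holds, TS learns on every combinatorial set. For the uniform prior its regret is then $O(d+\sqrt{mdT\ln T})$ (Theorem 2). So (i) extends to no further pair $(\pi,\nu)$.

(iv) Neither stochastic dominance nor closeness to the truth makes a prior safe (Corollary 4).

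**Related work.** Table 1 lists the closest lower bounds.

| Reference | Setting | Prior | True means |
|---|---|---|---|
| Wang and Chen [2] | semi-bandit, non-linear reward | uniform | one chosen vector |
| Zhang and Combes [1] | semi-bandit, linear or non-linear reward | uniform | chosen vectors with entries above $1/2$ |
| Hamidi and Bayati [3] | linear bandit, with changing action sets or signed actions | Gaussian | Gaussian with another mean or variance |
| This paper | semi-bandit, linear reward, fixed set | any atomless $\pi$ of full support | every i.i.d. law for which such a bound can hold |

*Table 1: Exponential lower bounds for TS.*

We use three ideas from these works.

- From [1], sums of Thompson samples concentrate, so TS is nearly greedy in high dimensions.
- Also from [1], the upper tail of such a sum is governed by the number of observed failures.
- From [3], one can bias the posterior in a small block and then stack independent copies of the block. The bias of adaptively collected data is also studied in [4].

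The new step is to make TS carry out a prescribed stopping rule, using one fixed set of $0/1$ decisions over items that all have the same law.

Known bounds for misspecified priors do not settle our question. Russo and Van Roy [5] lose the supremum of the density ratio, which is exponential in $d$ for distinct product laws. Simchowitz et al. [6] lose a term proportional to $T^2$ times the total variation distance, which tends to $1$ as $d$ grows. The general frequentist bounds for TS in [2, 7] contain terms exponential in $m$. Polynomial regret is known for CUCB [8] and for variants of TS that use modified Gaussian samples [9, 10], none of which sample from the Bernoulli posterior. Our Theorem 2 is a short stochastic optimism argument in the spirit of [5, 11]. The main work lies in Theorem 1.

## 2 Model

### 2.1 Random Instances and Learning Time

The means $\theta_1,\dots,\theta_d$ are i.i.d. with law $\nu$, an arbitrary probability measure on $[0,1]$. We set $R(T,\nu)=\mathbb E\,R(T,\theta)$. The *learning time* at accuracy $\eta$ is
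$$T_\eta(\mathcal X)=\inf\{T_0\ge1:\ R(T,\nu)\le \eta\, dT\text{ for all }T\ge T_0\}.$$

### 2.2 TS with a General Prior

A prior $\pi$ is *regular* if it has no atoms and its support is $[0,1]$. All Beta priors are regular. For $0<\varepsilon\le1$ let
$$\kappa(\varepsilon)=\min_{0\le u\le 1-\varepsilon}\pi([u,u+\varepsilon])>0 .$$
For a law $\lambda$, the posterior after $a$ successes and $b$ failures is
$$\lambda_{a,b}(dv)=\frac{v^a(1-v)^b\,\lambda(dv)}{H_\lambda(a,b)},\qquad H_\lambda(a,b)=\int v^a(1-v)^b\,\lambda(dv).$$

Let $A_i(t)$ and $B_i(t)$ count the successes and failures of item $i$ seen before round $t$, and let $N_i=A_i+B_i$. TS draws independent samples $V_i(t)\sim\pi_{A_i(t),B_i(t)}$ and plays $\arg\max_{x\in\mathcal X}V(t)^\top x$. Ties have probability zero.

### 2.3 Forced Exploration

Before round $1$, every item is observed exactly $\ell\ge0$ times at no cost. Plain TS is the case $\ell=0$. On two disjoint paths, this is the scheme of [1] with $2\ell$ forced rounds.

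### 2.4 The Likelihood Ratio Order

Let $F_\lambda$ denote the distribution function of $\lambda$. We write $\nu\preceq\pi$ if $F_\nu\circ F_\pi^{-1}$ is concave on $[0,1]$. Equivalently, $\nu=w\delta_0+h\pi$ with $w\ge0$ and $h$ non-increasing on $(0,1]$. This is the usual likelihood ratio order [12]. It implies stochastic dominance, that is, $F_\nu\ge F_\pi$.

## 3 Main Results

The proofs are given in the appendix.

### 3.1 A Universal Combinatorial Set

We identify decisions with sets of items. For decision sets on disjoint items, let $\mathcal Y\times\mathcal Y'=\{y\cup y':y\in\mathcal Y,\ y'\in\mathcal Y'\}$. We write $\mathcal Y^M$ for the product of $M$ disjoint copies of $\mathcal Y$. On a product, TS splits into independent runs and gaps add.

A *template* $\mathcal T$ is a finite list of non-empty decision sets, called *modes*, on a common finite set of items. Take $M$ copies of these items and define
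$$\mathcal X(\mathcal T,M)=\bigcup_{\mathcal Y\in\mathcal T}\mathcal Y^M .$$
Thus the learner chooses one mode, and then chooses a decision of that mode separately in each copy.

Enumerate all templates as $\mathcal T_1,\mathcal T_2,\dots$. Let $\sigma_j$ be the number of items of $\mathcal T_j$ times the total number of decisions in its modes, and put $M_j=\lfloor d/(2^j\sigma_j)\rfloor$. Define
$$\mathcal X_d^\star=\prod_{j:\,M_j\ge1}\mathcal X(\mathcal T_j,M_j).$$
This uses at most $d$ items, and any remaining items are added to every decision. Maximizing a linear function mode by mode and copy by copy takes $O(d+\sum_jM_j\sigma_j)=O(d)$ operations.

### 3.2 Exponential Regret Outside the Likelihood Ratio Order

**Theorem 1.** *Let $\pi$ be regular, let $\ell\ge0$, and suppose $\nu\not\preceq\pi$. There exist $c>0$, $t_0$ and $d_0$, depending only on $(\pi,\nu,\ell)$, such that for all $d\ge d_0$, TS on $\mathcal X_d^\star$ satisfies*
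$$\mathbb P\big(\Delta_{x(t)}\ge cd\ \text{ for all } t_0\le t\le e^{cd}\big)\ge1-e^{-cd}.$$
*The probability is over the instance and the run.*

The difficult case is a prior that looks optimistic, so that the mechanism of [1] is unavailable. The proof then has three parts.

First, the failure of $\nu\preceq\pi$ gives a state $(a,b)$, possibly very rare, in which $\pi_{a,b}$ has a smaller mean than $\nu_{a,b}$. Suppose we stop observing an item when it enters this state by a failure, and otherwise observe it many times. Then the item is underestimated on average.

Second, TS can be made to execute this rule. For the uniform prior, a set $S$ of items and $\varepsilon\to0$,
$$\mathbb P\Big(\sum_{i\in S}V_i\ge|S|-\varepsilon\Big)\asymp\varepsilon^{\sum_{i\in S}(B_i+1)} .$$
Each failure costs a factor $\varepsilon$. So if $S$ competes with a nearly perfect alternative for a suitable number of rounds, TS plays $S$ exactly until its failure count reaches a chosen threshold. The failure counts of auxiliary items then serve as memory, and these tests serve as logic gates.

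Third, the tests must run in order although the decision set is fixed. Each step becomes a mode. We attach to it a large *clock*, made of items whose sampled value drops after a known number of plays. Being nearly greedy, TS visits the modes in the intended order. It then settles on a decoy whose value lies between the perceived and the true value of the underestimated items.

### 3.3 The Lower Bound Cannot Be Extended

**Theorem 2.** *Let $\pi$ be regular, let $\ell\ge0$, and suppose $\nu\preceq\pi$. For every $\mathcal X$, every $T\ge1$ and every $\varepsilon\in(0,1]$,*
$$R(T,\nu)\le\varepsilon mT+3d+\sqrt{8mdT\ln\big(T^2/\kappa(\varepsilon)\big)} .$$
*For the uniform prior, $R(T,\nu)\le4d+\sqrt{24\,mdT\ln T}$.*

The reason is that the likelihood ratio order, unlike stochastic dominance, is preserved by Bayesian updating. Together, the two theorems leave no intermediate regime.

**Corollary 3.** *Let $\pi$ be regular and let $\ell\ge0$.*

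*(a) If $\nu\preceq\pi$, then for every $\eta>0$ the learning time $T_\eta(\mathcal X)$ is bounded uniformly in $d$ and $\mathcal X$.*

*(b) Otherwise there are $\eta,c>0$ such that $T_\eta(\mathcal X^\star_d)\ge e^{cd}$ for all large $d$.*

The orders of magnitude in Theorem 1 are also best possible in general. Gaps never exceed $d$. If $\pi$ is uniform and $\nu$ has a bounded density $h$, then $R(T,\nu)\le\|h\|_\infty^dR(T,\pi)$, as observed in [5]. Theorem 2 applied to the law $\pi$ then gives $T_\eta(\mathcal X)\le e^{O(d)}$.

### 3.4 Examples

**Corollary 4.** *The conclusion of Theorem 1 holds in each of the following cases.*

*(a) Identical items: $\pi$ is any regular prior and $\theta=(u,\dots,u)$ for any $u\in(0,1]$.*

*(b) Beta laws: $\pi=\mathrm{Beta}(\alpha,\beta)$ and $\nu=\mathrm{Beta}(\alpha',\beta')$ with $\alpha'>\alpha$ or $\beta'<\beta$. Theorem 2 applies to all other Beta pairs.*

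*(c) Almost correct priors: for every regular $\pi$, $k\ge1$ and $\varepsilon>0$, some $\nu$ that has the same first $k$ moments as $\pi$ and satisfies $|d\nu/d\pi-1|\le\varepsilon$.*

For example, the uniform prior is safe when the means follow $\mathrm{Beta}(1,100)$. It is unsafe when they follow $\mathrm{Beta}(2,100)$, and also when they all equal $0.01$. It is even unsafe for means uniform on $[0.01,0.02]$, a law that it stochastically dominates.

## 4 Conclusion

For independent, identically distributed means, the likelihood ratio order is the exact boundary of the phenomenon found in [1]. A fixed amount of forced exploration does not move this boundary. A prior is safe on all combinatorial sets only if it remains optimistic after every possible history.

The set $\mathcal X_d^\star$ is artificial, and the proof gives no useful numerical value for $c$. It remains open to find the boundary for particular families such as paths or matchings, and to treat priors that depend on $d$.

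## Appendix A. Proofs

We draw all outcomes of each item in advance, so that its $n$-th observation reveals its $n$-th outcome. Let $\pi^{(n)}$ be the posterior of an item after its first $n$ outcomes.

We write $\mu$ for the mean of $\nu$ and $s$ for the maximum of its support. If $\nu\not\preceq\pi$ then $\nu\ne\delta_0$, so $\mu,s>0$. Let $\bar\pi$ be the unconditional law of $V_i(1)$. It is a mixture of the laws $\pi_{a,\ell-a}$, hence regular.

As an intermediate device we also run TS along a *schedule*, meaning a deterministic sequence of decision sets, one per round. A *$k$-block* consists of $k$ consecutive rounds with the same decision set.

### A.1 Technical Results

**Lemma 5.** *Let $N=a+b\ge1$, $\hat\theta=a/N$, $r\ge0$ and $0<\varepsilon\le 1$. Under $\pi_{a,b}$, each of the events $\{v>\hat\theta+\varepsilon+r\}$ and $\{v<\hat\theta-\varepsilon-r\}$ has probability at most $e^{-2Nr^2}/\kappa(\varepsilon)$. Consequently, for an item with mean $\theta\sim\nu$,*
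$$\omega(n):=\mathbb E\sup_{j\ge n}\int|v-\theta|\,\pi^{(j)}(dv)\longrightarrow0\qquad(n\to\infty).$$

*Proof.* Assume $\hat\theta+\varepsilon+r<1$, since otherwise the first event is empty. For $v>\hat\theta$ the log-likelihood has derivative
$$\frac{N(\hat\theta-v)}{v(1-v)}\le-4N(v-\hat\theta).$$
So beyond $\hat\theta+\varepsilon+r$, the likelihood is at most $e^{-2Nr^2}$ times its minimum on $[\hat\theta,\hat\theta+\varepsilon]$. That interval has prior mass at least $\kappa(\varepsilon)$. The lower tail is symmetric. The last claim follows from the strong law of large numbers and dominated convergence. ∎

Let $\mathcal G_K$ be the set of all singletons on $K$ items, that is, a $K$-armed bandit. For TS on $\mathcal G_K$, let
$$g_K(u)=\mathbb E\max_iV_i(u+1)$$
be the expected best sample after $u$ rounds. Let $e_K(\lambda)$ be the expected maximum of $K$ independent draws from $\lambda$. Thus $g_K(0)=e_K(\bar\pi)$.

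**Lemma 6.** *The following hold.*

*(a) $\limsup_{u\to\infty}g_K(u)\le e_K(\nu)$ for every $K$, and $g_1(u)\to\mu$.*

*(b) For fixed $u$, $g_K(u)\to1$ as $K\to\infty$.*

*(c) $\liminf_{K\to\infty}\inf_{u\ge0}g_K(u)\ge s$.*

*Proof.* (a) For every $n$,
$$g_K(t-1)-e_K(\nu)\le\mathbb E\,x(t)^\top(V(t)-\theta)\le K\omega(n)+\sum_i\mathbb P\big(x_i(t)=1,\ N_i(t)<n\big).$$
Each probability on the right sums over $t$ to at most $n$, so it tends to $0$. Now let $n\to\infty$. The claim about $g_1$ follows directly from Lemma 5.

(b) Only finitely many posteriors are possible after $u$ rounds, whatever the value of $K$. Each gives positive mass to $[1-\varepsilon,1]$, and the $K$ samples are conditionally independent.

(c) We may assume $s>0$. Fix $0<v<v'<s$, and call an item *good* if all its running empirical means are at least $v'$. An item is good with some probability $p_0>0$. Indeed $\nu((v',1])>0$, and a random walk with positive drift stays non-negative with positive probability.

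The likelihood of a good item is always non-decreasing on $[0,v']$. Its posterior therefore gives $[v,1]$ a mass of at least $p_1=\pi([v,v'])>0$. Conditioning on all outcomes and all past decisions, we obtain for every $t$
$$\mathbb P\big(\max_iV_i(t)<v\big)\le\mathbb E\,(1-p_1)^{\#\text{good items}}=(1-p_0p_1)^K .$$
Let $K\to\infty$ and then $v\uparrow s$. ∎

The next lemma finds a state in which the prior is pessimistic.

**Lemma 7.** *Suppose $\nu\not\preceq\pi$ and $\nu(\{1\})=0$. For every infinite set $\mathcal N$ of positive integers, there are $n\in\mathcal N$ and $b$ with $\ell+2\le b\le n$ such that*
$$\operatorname{mean}(\pi_{n-b,b})<\operatorname{mean}(\nu_{n-b,b}).$$

*Proof.* Since $\nu((0,1))>0$, all the numbers $H_\nu(a,b)$ are positive. Put $\psi=H_\nu/H_\pi$. We have
$$\operatorname{mean}(\lambda_{a,b})=\frac{H_\lambda(a+1,b)}{H_\lambda(a+1,b)+H_\lambda(a,b+1)} .$$
Hence $\operatorname{mean}(\nu_{a,b})\le\operatorname{mean}(\pi_{a,b})$ if and only if $\psi(a+1,b)\le\psi(a,b+1)$.

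Suppose the lemma is false. Then for each $n\in\mathcal N$, the map $a\mapsto\psi(a,n+1-a)$ is non-increasing for $0\le a\le n-\ell-1$. This map is the ratio of the probabilities, under $\nu$ and under $\pi$, of seeing $a$ successes in $n+1$ outcomes.

Let $\hat\theta$ be the average of these outcomes, and let $0<u<v<w<1$ be points that are not atoms of $\nu$. For large $n\in\mathcal N$, monotonicity of the ratio gives
$$\mathbb P_\nu(\hat\theta\in(v,w])\,\mathbb P_\pi(\hat\theta\in(u,v])\le\mathbb P_\nu(\hat\theta\in(u,v])\,\mathbb P_\pi(\hat\theta\in(v,w]).$$
By the law of large numbers,
$$\nu((v,w])\,\pi((u,v])\le\nu((u,v])\,\pi((v,w]).$$
Right-continuity and $\nu(\{1\})=0$ extend this to all $0\le u<v<w\le1$. So $F_\nu\circ F_\pi^{-1}$ is concave, a contradiction. ∎

### A.2 Making TS Execute a Loop

Fix a non-empty finite set $S$ of items and integers $\beta\ge0$, $z\ge1$. Call $B_i-\beta$ the *excess* of item $i$. The state of $S$ is:

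- *open* if all excesses are non-negative, at most one is positive, and their sum is less than $z$;
- *closed* if all excesses are non-negative and their sum is at least $z$.

Let $\mathrm{Loop}(S,\beta,z)$ be the instruction "while $S$ is open, observe every item of $S$ once". We call each iteration a *firing*. An execution is *$N$-proper* if it ends in a closed state in which each item of $S$ has at most $N$ observations.

**Lemma 8.** *For all $k,N\ge1$ and $\eta>0$, there is a finite schedule of $k$-blocks, using only $S$ and new auxiliary items, with the following property. Fix any initial state and outcomes of $S$ for which $\mathrm{Loop}(S,\beta,z)$ is $N$-proper. Then, with probability at least $1-\eta$, TS on this schedule makes exactly the same observations of $S$ as the loop.*

*Proof.* Let $r=|S|$. Each block uses $r$ new *pools* of $K>k$ items, and has decision set $\{S\}\cup\mathcal G_K^{\,r}$. TS plays $S$, that is, fires, exactly when
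$$\sum_{i\in S}(1-V_i)<\sum_{\text{pools}}\ \min_{j\in\text{pool}}(1-V_j).\tag{1}$$
Below, $c$ and $C$ are positive constants that depend neither on $K$ nor on the state. We only consider states with at most $N$ observations per item of $S$.

*Step 1: separation of scales.* Let $D_i=1-U_i$, where $U_1,\dots,U_r$ are i.i.d. with law $\pi$. Let $W$ be an independent variable, distributed as the right side of (1) when the pool samples are i.i.d. with law $\bar\pi$. Define
$$q_j=\mathbb E\Big[D_1^{\,j}\prod_{i=1}^rD_i^\beta\ \mathbf 1\Big\{\sum_iD_i<W\Big\}\Big].$$
For every $\varepsilon\in(0,1)$,
$$q_j\ge\mathbb E\Big[D_1^{\,j}\prod_iD_i^\beta\,\mathbf 1\{\max_iD_i<\varepsilon\}\Big]\ \bar\pi([0,1-\varepsilon])^{rK}.$$
The first factor is positive, and $\bar\pi([0,1-\varepsilon])\to1$ as $\varepsilon\to0$. Hence $q_j^{1/K}\to1$ as $K\to\infty$, and every quantity exponentially small in $K$ is $o(q_j)$.

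One such quantity is $\mathbb P(W>\varepsilon)\le r\,\bar\pi([0,1-\varepsilon/r])^K$. Since $q_z\le\varepsilon q_{z-1}+\mathbb P(W>\varepsilon)$ for every $\varepsilon$, we obtain
$$q_z/q_{z-1}\to0\qquad(K\to\infty).\tag{2}$$

*Step 2: open states.* In the first round of a block, the pool samples are i.i.d. with law $\bar\pi$, independently of $S$ and of earlier blocks. The samples of $S$ have density
$$\prod_{i\in S}\frac{U_i^{A_i}D_i^{B_i}}{H_\pi(A_i,B_i)}\tag{3}$$
with respect to $\pi^{\otimes r}$. In an open state, label the items so that only item $1$ can have positive excess. When $\sum_iD_i<1/2$, the density (3) is at least $2^{-rN}D_1^{z-1}\prod_iD_i^\beta$. So for large $K$, this round fires with probability at least
$$2^{-rN}\big(q_{z-1}-\mathbb P(W>1/2)\big)\ge c\,q_{z-1}.\tag{4}$$

*Step 3: closed states.* Consider any round of a block, and condition on a past in which $S$ is closed. Fewer than $k$ items of each pool have been played. Let $W'$ be the right side of (1) computed from the unplayed items only. A firing implies $\sum_{i\in S}(1-V_i)<W'$.

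Give each played pool item an extra independent sample from its initial posterior. Let $\widetilde W$ be the right side of (1) computed with these samples in place of the actual ones. The conditional law of $\widetilde W$ depends only on the initial states of the pools, and its average over these states is the law of $W$.

There are only $\ell+1$ possible initial posteriors, all regular. Hence $\mathbb P(W'>1/2\mid\text{past})\le Ce^{-cK}$. Moreover, with probability at least $c$, independently of the other samples, all extra samples are below $1/2$. On that event, $W'\le1/2$ implies $\widetilde W=W'$. Therefore
$$\mathbb P(\text{fire}\mid\text{past})\le Ce^{-cK}+C\,\mathbb P\Big(\sum_{i\in S}(1-V_i)<\widetilde W\ \Big|\ \text{past}\Big).$$

Let $f_i\ge0$ be the excesses and let $f=\sum_if_i\ge z$. By the weighted AM–GM inequality,
$$\prod_iD_i^{f_i}\le\sum_i\frac{f_i}{f}D_i^{f}\le\sum_i\frac{f_i}{f}D_i^{z}.$$
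By (3) and the exchangeability of the $D_i$, the last conditional probability is at most
$$C\,\mathbb E\Big[D_1^z\prod_iD_i^\beta\,\mathbf 1\Big\{\sum_iD_i<\widetilde W\Big\}\ \Big|\ \text{initial states of the pools}\Big].$$
Averaging and using Step 1, for large $K$ we get
$$\mathbb P(\text{the round fires from a closed state})\le Cq_z.\tag{5}$$

*Step 4: the number of blocks.* Use $L=\lceil L_0/q_{z-1}\rceil$ blocks. The loop needs at most $N$ firings, all from open states. By (4), TS fails to complete them with probability at most $\mathbb P(\mathrm{Bin}(L,cq_{z-1})<N)$. By Chebyshev's inequality, this is at most $\eta/2$ for a large $L_0$ that does not depend on $K$.

By (5), an additional firing from the final closed state has probability at most $kLCq_z$. By (2), this is at most $\eta/2$ for large $K$. ∎

### A.3 A Schedule That Makes TS Underestimate an Item

**Lemma 9.** *Suppose $\nu\not\preceq\pi$ and $\nu(\{1\})=0$. For all $k\ge1$ and $n_0\ge0$, there is a finite schedule of $k$-blocks, with a distinguished item called the target, with the following property. If the target starts with $\ell+n_0$ observations and every other item starts with $\ell$, then the expected final posterior mean of the target is some $\mu'<\mu$.*

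*Proof.* Call the target item $0$. Take $n$ and $b$ from Lemma 7 with $\mathcal N=\{\ell+n_0+1+jk:j\ge0\}$. Let $\mathcal E$ be the event that the $b$-th failure of the target is its $n$-th outcome. Given $\mathcal E$, the law of $\theta_0$ is $\nu_{n-b,b}$, so
$$\gamma:=\mathbb E\big[(\theta_0-\operatorname{mean}(\pi^{(n)}))\mathbf 1_{\mathcal E}\big]=\mathbb P(\mathcal E)\big(\operatorname{mean}(\nu_{n-b,b})-\operatorname{mean}(\pi_{n-b,b})\big)>0 .$$

Choose $n_1\ge1$ with $\omega(n_1)\le\gamma/4$, and put $z^\star=n+2n_1+2$. Introduce $2n_1+1$ disjoint *groups* of new items. Arrange them in three *registers*: $J_1$ and $J_3$ contain $n_1$ groups each, and $J_2$ contains one. Consider the following program.

1. Observe the target until it has $n-1$ observations.
2. If $\ell\ge1$, run $\mathrm{Loop}(\{i\},0,\ell)$ for the target and for each register item $i$.
3. Run $\mathrm{Loop}(\{0\}\cup J_1,\ \ell,\ b-\ell)$.
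4. Run $\mathrm{Loop}(\{0\}\cup J_2,\ \ell,\ b-\ell)$.
5. Run $\mathrm{Loop}(J_2\cup J_3,\ \ell,\ 1)$.
6. For each group $\Gamma$ of $J_1$ and of $J_3$, run $\mathrm{Loop}(\{0\}\cup\Gamma,\ \ell,\ z^\star)$.

*The registers.* Step 2 ends almost surely, because $\nu(\{1\})=0$. After it, each register item has exactly $\ell$ failures. The target has $\max(\ell,b')$ failures, where $b'$ counts the failures among its first $n-1$ outcomes. From now on, excesses are measured from $\beta=\ell$.

The next outcomes of the register items are independent, and each is a failure with probability $1-\mu>0$. Take the groups so large that, with probability at least $1-\gamma/12$, every group has at least $z^\star$ failures among these outcomes. We work on this event.

A group is then *blank*, with excess $0$, until it is first observed in steps 3–6. Afterwards it is *marked*, with total excess at least $z^\star$. Every loop in steps 3–6 contains a group and has threshold at most $z^\star$, so it fires at most once. The excess of the target therefore stays at most $(n-1)+2+2n_1<z^\star$. Each of these loops starts open or closed, and ends closed.

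*What the program computes.*

- Step 3 marks $J_1$ if and only if $b'<b$.
- Step 4 marks $J_2$ if and only if the target still has fewer than $b$ failures after step 3.
- Step 5 marks $J_3$ if and only if $J_2$ is blank.

So $J_1$ and $J_3$ are both marked after step 5 if and only if step 3 fires and produces the target's $b$-th failure. This requires $\max(\ell,b')=b-1$. Since $b-1>\ell$, it follows that $b'=b-1$ and that step 2 did not observe the target. Hence both registers are marked exactly on $\mathcal E$.

On $\mathcal E$, no loop of step 6 fires, and the target ends with exactly $n$ observations. Off $\mathcal E$, at least $n_1$ groups of $J_1\cup J_3$ are blank after step 5. The target then ends with at least $n_1$ observations.

*Implementation by TS.* Step 1 is implemented by $k$-blocks whose only decision is $\{0\}$, which is possible by the choice of $\mathcal N$. Choose $N$ so that, outside a further event of probability $\gamma/12$, all executions in the program are $N$-proper. Replace each loop by the schedule of Lemma 8, with its own auxiliary items and with error probabilities summing to at most $\gamma/12$.

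With probability at least $1-\gamma/4$, TS then leaves the target with $n$ observations on $\mathcal E$ and with at least $n_1$ off $\mathcal E$. The exceptional event changes the expectation by at most twice its probability. Hence
$$\mu'-\mu\le-\gamma+\omega(n_1)+2\cdot\frac\gamma4\le-\frac\gamma4 .\qquad∎$$

### A.4 From a Schedule to a Fixed Combinatorial Set

For a decision set $\mathcal Y$, let $\varphi_{\mathcal Y}(v)=\max_{y\in\mathcal Y}v^\top y$. Consider a template $\mathcal T$ and a schedule of its modes $\mathcal Y(1),\mathcal Y(2),\dots$ that equals a fixed mode $\mathcal Y(\infty)$ from some round $t_0$ on. Run TS along this schedule on one copy of the items. The *score* of a mode $\mathcal Y$ in round $t$ is $\mathbb E\,\varphi_{\mathcal Y}(V(t))$.

We call $\mathcal T$ a *trap* if, for some such schedule and some $\gamma>0$:

- **(T1)** in every round $t$, the score of $\mathcal Y(t)$ exceeds the score of every other mode by at least $\gamma$;
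- **(T2)** some mode $\mathcal Y$ satisfies $\mathbb E\,\varphi_{\mathcal Y}(\theta)\ge\mathbb E\,\varphi_{\mathcal Y(\infty)}(\theta)+\gamma$.

**Lemma 10.** *Let $\mathcal T$ be a trap with $I$ items and $|\mathcal T|$ modes. Then TS on $\mathcal X(\mathcal T,M)$ satisfies*
$$\mathbb P\big(\Delta_{x(t)}\ge\gamma M/2\text{ for all }t_0\le t\le T\big)\ge1-(|\mathcal T|T+1)\,e^{-M\gamma^2/(8I^2)}.$$

*Proof.* Consider an auxiliary process in which all $M$ copies follow the schedule. Its copies are independent. Denote their samples by $V^1(t),\dots,V^M(t)$. By (T1) and Hoeffding's inequality, for each $t$ and each mode $\mathcal Y\neq\mathcal Y(t)$,
$$\sum_{j=1}^M\varphi_{\mathcal Y(t)}(V^j(t))>\sum_{j=1}^M\varphi_{\mathcal Y}(V^j(t))$$
except with probability $e^{-M\gamma^2/(2I^2)}$.

Couple TS on $\mathcal X(\mathcal T,M)$ with this process. Use the same means, the same outcomes, and the same uniform variables to generate the samples. If all the inequalities above hold for $t\le T$, then by induction the two processes make the same decisions up to round $T$.

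By (T2) and Hoeffding's inequality, every decision in $\mathcal Y(\infty)^M$ has gap at least $\gamma M/2$, except with probability $e^{-M\gamma^2/(8I^2)}$. A union bound finishes the proof. ∎

**Proposition 11.** *If $\pi$ is regular, $\ell\ge0$ and $\nu\not\preceq\pi$, then a trap exists.*

*Proof.* **Case 1: $s=1$ and $e_K(\nu)>e_K(\bar\pi)$ for some $K$.** This is essentially the mechanism of [1]. Choose positive integers $p,q$ with $e_K(\bar\pi)<q/p<e_K(\nu)$. By Lemma 6(c), there is $K'$ with
$$q\inf_ug_{K'}(u)>p\,e_K(\bar\pi).$$
Take the two modes $\mathcal G_K^{\,p}$ and $\mathcal G_{K'}^{\,q}$ on disjoint items, and always schedule the second. The displayed inequality gives (T1), and $p\,e_K(\nu)>q$ gives (T2).

**Case 2: Case 1 does not hold.** We first establish two facts.

*The law $\nu$ has no atom at $1$.* Otherwise $s=1$ and $1-e_K(\nu)\le(1-\nu(\{1\}))^K$. On the other hand, $1-e_K(\bar\pi)\ge\varepsilon\,\bar\pi([0,1-\varepsilon])^K$ for every $\varepsilon$. Taking $\varepsilon$ small and then $K$ large would put us in Case 1.

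*Some $K$ satisfies $e_K(\nu)<e_K(\bar\pi)$.* If $s<1$, this holds for large $K$. If $s=1$ and it fails, then $e_K(\nu)=e_K(\bar\pi)$ for all $K$. We have
$$e_K(\lambda)=K\int_0^1F_\lambda^{-1}(u)\,u^{K-1}du,$$
where $F_\lambda^{-1}$ is the quantile function. A bounded function on $[0,1]$ is determined almost everywhere by its moments, so $\nu=\bar\pi$.

Now $\bar\pi=\nu Q$, where the Markov kernel $Q$ draws $\ell$ outcomes and then samples from the $\pi$-posterior. We have $\pi Q=\pi$, and $Q(\theta,dv)\ge v^\ell(1-v)^\ell\pi(dv)$ for all $\theta$. So $Q$ is a strict contraction in total variation, and $\pi$ is its only invariant law. Hence $\nu=\pi$, which contradicts $\nu\not\preceq\pi$.

*Choice of parameters.* Fix such a $K$, and make the following choices in order.

1. By Lemma 6(a), there is a first $k\ge1$ with $g_K(k)<g_K(0)$. Put $\rho=g_K(k)/g_K(0)\in(0,1)$.

2. Let $g_*=\inf_ug_1(u)$. It is positive, because each $g_1(u)$ is positive and $g_1(u)\to\mu>0$. Let $k_1\ge0$ be the first integer with $g_1(k_1)<g_*/\rho$, and put
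$$n_0=\min\big(k_1,\ \inf\{u\ge0:g_1(u)<\mu/s\}\big).$$

3. Apply Lemma 9 with $k$ and $n_0$. Let $\mathcal P_1,\dots,\mathcal P_L$ be the decision sets of its blocks, and let $\mu'<\mu$ be the resulting mean.

4. Choose positive integers $p,q$ with $\mu'/s<q/p<\mu/s$. If $n_0<k_1$, then $g_1(n_0)<\mu/s$, and we also require $q/p>g_1(n_0)$.

5. By Lemma 6(b) and (c), choose $K'$ such that
$$q\inf_ug_{K'}(u)>p\mu',\qquad\text{and, if }n_0<k_1,\qquad q\min_{u\le k_1}g_{K'}(u)>p\,g_1(n_0).\tag{6}$$

6. Choose rationals $y_1>\dots>y_L>0$ such that
$$g_1(k_1)<y_j\,g_K(0)<g_*/\rho\qquad(1\le j\le L).\tag{7}$$
Let $\Lambda$ be a large multiple of their common denominator.

*The template.* The items form four disjoint collections:

- $p$ copies of the items of Lemma 9, which include $p$ targets;
- for each $j\le L$, a *clock* made of $\Lambda y_j$ copies of $\mathcal G_K$;
- $\Lambda$ *padding* items;
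- a *decoy* made of $q$ copies of $\mathcal G_{K'}$.

The modes are
$$\mathcal Y_j=\mathcal P_j^{\,p}\times\mathcal G_K^{\,\Lambda y_j}\quad(1\le j\le L),$$
$$\mathcal Y_{\rm good}=\{\text{targets}\cup\text{padding}\},\qquad \mathcal Y_{\rm bad}=\mathcal G_{K'}^{\,q}\times\{\text{padding}\},$$
where $\mathcal Y_j$ uses the $j$-th clock.

The schedule uses $\mathcal Y_{\rm good}$ for $n_0$ rounds and $\mathcal Y_{\rm bad}$ for $k_1-n_0$ rounds. It then uses $\mathcal Y_1,\dots,\mathcal Y_L$ for $k$ rounds each, and finally $\mathcal Y_{\rm bad}$ forever. Each target enters the blocks of Lemma 9 with $\ell+n_0$ observations, and is never observed after them.

*Verification of (T1).* The score of $\mathcal Y_j$ is $\Lambda y_jg_K(u_j)+O(1)$, where $u_j$ counts the earlier rounds spent in $\mathcal Y_j$. The scores of $\mathcal Y_{\rm good}$ and $\mathcal Y_{\rm bad}$ are $\Lambda g_1(u)+O(1)$, where $u$ counts the earlier rounds spent in these two modes. The $O(1)$ terms are bounded uniformly in $\Lambda$ and $t$. We compare the coefficients of $\Lambda$ using (7).

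- In the first $k_1$ rounds, $g_1(u)\ge g_*/\rho>y_1g_K(0)$.
- While $\mathcal Y_j$ is scheduled we have $u_j<k$, so its coefficient is at least $y_jg_K(0)$. This exceeds $g_1(k_1)$. It also exceeds the coefficient $y_ig_K(0)$ of each later mode, and the coefficient $\rho y_ig_K(0)<g_*\le g_1(k_1)$ of each earlier mode.
- In the final phase, $g_1(u)\ge g_*>\rho y_1g_K(0)$.

These comparisons rest on finitely many strict inequalities. For large $\Lambda$, they therefore hold for the scores with a uniform margin.

It remains to compare $\mathcal Y_{\rm good}$ with $\mathcal Y_{\rm bad}$ when one of them is scheduled. The padding contributes equally to both and cancels.

- In the first $n_0$ rounds, $p\,g_1(u)\ge p\mu/s>q$, so $\mathcal Y_{\rm good}$ has the higher score.
- In the next $k_1-n_0$ rounds, $\mathcal Y_{\rm bad}$ has the higher score, by the second part of (6).
- In the final phase the targets contribute $p\mu'$, so $\mathcal Y_{\rm bad}$ has the higher score, by the first part of (6).

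These margins are also uniform in $t$, which proves (T1).

*Verification of (T2).* We have
$$\mathbb E\,\varphi_{\mathcal Y_{\rm good}}(\theta)-\mathbb E\,\varphi_{\mathcal Y_{\rm bad}}(\theta)=p\mu-q\,e_{K'}(\nu)\ge p\mu-qs>0 .\qquad∎$$

### A.5 Proof of Theorem 1

By Proposition 11, some template $\mathcal T_j$ is a trap for $(\pi,\nu,\ell)$. For large $d$, the set $\mathcal X^\star_d$ has the factor $\mathcal X(\mathcal T_j,M_j)$ with $M_j\ge d/(2^{j+1}\sigma_j)$. TS runs independently on this factor, and the other factors contribute non-negative gaps.

Lemma 10 therefore gives $c'>0$ such that, for every $T$,
$$\mathbb P\big(\Delta_{x(t)}\ge c'd\text{ for all }t_0\le t\le T\big)\ge1-(|\mathcal T_j|T+1)\,e^{-c'd}.$$
Take $c=c'/3$, $T=\lfloor e^{cd}\rfloor$ and $d$ large. ∎

### A.6 Proof of Theorem 2

Given the history before round $t$, the $\theta_i$ are independent with laws $\nu_{A_i(t),B_i(t)}$. The $V_i(t)$ are independent with laws $\pi_{A_i(t),B_i(t)}$.

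Write $\nu=w\delta_0+h\pi$ with $h$ non-increasing. Whenever $\nu_{a,b}$ is defined, it equals $w'\delta_0+h'\pi_{a,b}$ with $h'$ a constant multiple of $h$. So $\nu_{a,b}\preceq\pi_{a,b}$, and $V(t)$ stochastically dominates $\theta$ given the history. Since $\varphi_{\mathcal X}$ is non-decreasing in each coordinate,
$$\mathbb E\,\varphi_{\mathcal X}(\theta)\le\mathbb E\,\varphi_{\mathcal X}(V(t))=\mathbb E\,V(t)^\top x(t).$$
Consequently
$$R(T,\nu)\le\sum_{t=1}^T\sum_{i=1}^d\mathbb E\big[x_i(t)(V_i(t)-\theta_i)\big].\tag{8}$$

Put $L=\ln(T^2/\kappa(\varepsilon))$ and fix $i$ and $t$. On the event $N_i(t)\ge1$, let $r=\sqrt{L/(2N_i(t))}$. The count $N_i(t)$ takes at most $T$ values. By Hoeffding's inequality, the empirical mean therefore exceeds $\theta_i+r$ with probability at most $Te^{-L}\le1/T$. By Lemma 5, $V_i(t)$ exceeds the empirical mean by more than $\varepsilon+r$ with probability at most $1/T^2$.

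These exceptional events contribute at most $2d$ to (8), and the first play of each item contributes at most $d$ in total. Otherwise, the $(j+1)$-th play of an item contributes at most $\varepsilon+\sqrt{2L/j}$. If item $i$ is played $n_i$ times, then $\sum_in_i\le mT$. The Cauchy–Schwarz inequality gives
$$R(T,\nu)\le3d+\varepsilon mT+\mathbb E\sum_i2\sqrt{2Ln_i}\le3d+\varepsilon mT+\sqrt{8mdTL}.$$
For the uniform prior $\kappa(\varepsilon)=\varepsilon$, and we take $\varepsilon=1/T$. ∎

### A.7 Proofs of Corollaries 3 and 4

For Corollary 3(a), we may assume $\eta\le1$. Theorem 2 with $\varepsilon=\eta/2$ gives
$$\frac{R(T,\nu)}{dT}\le\frac\eta2+\frac3T+\sqrt{\frac{8\ln(T^2/\kappa(\eta/2))}{T}} .$$
This bound depends neither on $d$ nor on $\mathcal X$, and it tends to $\eta/2$. For (b), Theorem 1 gives $R(T,\nu)>cdT/2$ at $T=\lfloor e^{cd}\rfloor$ when $d$ is large. Take $\eta=c/2$.

For Corollary 4, we check the order in each case.

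(a) A law with an atom in $(0,1]$ does not satisfy $\nu\preceq\pi$.

(b) The density ratio is proportional to $v^{\alpha'-\alpha}(1-v)^{\beta'-\beta}$. It is non-increasing exactly when $\alpha'\le\alpha$ and $\beta'\ge\beta$.

(c) Let $P$ be a non-zero polynomial that is orthogonal in $L^2(\pi)$ to all polynomials of degree at most $k$. Scale it so that $|P|\le\min(\varepsilon,1)$ on $[0,1]$, and set $\nu=(1+P)\pi$. Then $\nu\ne\pi$, and the first $k$ moments agree. Distinct laws with equal means cannot be stochastically ordered, so $\nu\not\preceq\pi$. ∎
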